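# Approximate Agnostic Learning of Halfspaces: Exact Sample Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian examples an efficient algorithm needs in order to compete with the best halfspace up to a factor $\alpha$. A one-dimensional extremal problem defines thresholds $\alpha_1\ge\alpha_2\ge\cdots\to1$. For $\alpha>\alpha_k$, we reach error $\alpha\cdot\mathsf{opt}+\epsilon$ in polynomial time from $\tilde O(d^{\max(1,k/2)})\operatorname{poly}(1/\epsilon)$ examples. For $\alpha<\alpha_{k-1}$, statistical query and low-degree methods need $d^{k/2-o(1)}$ examples. Nearly linear sample size therefore gives the ratio $2.0917\ldots$ and no better, and the ratio $1+\mu$ costs $d^{(\pi/8+o(1))/\mu^2}$ examples. We also settle, unconditionally, when halfspaces are cheaper to verify than to learn. Given one message from an untrusted prover, $\tilde O(\sqrt d/\epsilon^2)$ examples suffice at ratio $\alpha_1$. Below that ratio, every interactive protocol needs $\Omega(d)$.

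## 1 Introduction

This paper concerns the cost of approximation in agnostic learning. We receive examples $(x,y)\in\mathbb R^d\times\{\pm1\}$, where $x$ is a standard Gaussian and the labels are arbitrary. Let $\operatorname{err}(h)=\Pr[h(x)\ne y]$, and let $\mathsf{opt}$ be the infimum of this error over all halfspaces, not necessarily through the origin.

Error $\mathsf{opt}+\epsilon$ is achievable with resources $d^{\operatorname{poly}(1/\epsilon)}$ [KKMS08], and statistical query (SQ) algorithms need $d^{\Omega(1/\epsilon^2)}$ [DKPZ21]. Error $C\cdot\mathsf{opt}+\epsilon$, for an unspecified constant $C$, takes nearly linearly many examples [DKTZ22]. Approximation schemes connect these two regimes [Dan15, DKKTZ21], but give only asymptotic upper bounds on the exponent of $d$. What is the best ratio for a given budget, such as $d$ or $d^{10}$ examples? Does the budget drop if someone else does the learning and we only check the result?

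**Definition 1.1 (Learning and Verification [GRSY21]).** Call $h$ *good* if $\operatorname{err}(h)\le\alpha\cdot\mathsf{opt}+\epsilon$. An *$\alpha$-learner* outputs a good hypothesis with probability at least $2/3$. In an *$\alpha$-verification protocol*, a verifier with private examples interacts with a prover, and then rejects or outputs a hypothesis. We require:

- (a) (Completeness.) With the honest prover, who has its own examples, the output is a good hypothesis with probability at least $2/3$.
- (b) (Soundness.) With any prover, the verifier rejects or outputs a good hypothesis with probability at least $2/3$.

One sequence of numbers answers both questions. It measures how much better than a constant a threshold can be when low moments reveal nothing about the label.

**Definition 1.2 (Critical Ratios).** Let $z\sim N(0,1)$. Let $\mathcal G_k$ be the set of measurable $g:\mathbb R\to[-1,1]$ such that $g(z)$ is uncorrelated with $z,\dots,z^k$. If $\mathbb E[y\mid z]=g(z)$, the best constant and the threshold $\operatorname{sign}(z+t)$ have errors
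$$q(g)=\tfrac12\big(1-|\mathbb Eg|\big),\qquad e(g,t)=\tfrac12\big(1-\mathbb E[g(z)\operatorname{sign}(z+t)]\big).$$
Let $\alpha_k$ be the least $\alpha$ such that $q(g)\le\alpha\,e(g,t)$ for all $g\in\mathcal G_k$ and all $t$. Set $\alpha_0=\infty$ and $k(\alpha)=\min\{k:\alpha_k\le\alpha\}$.

**Theorem 1.3 (Learning; formally Theorems 4.1 and 5.1).** Fix $\alpha>1$ and let $k=k(\alpha)$. For every fixed $\epsilon$, there is a polynomial-time $\alpha$-learner using $\tilde O(d^{\max(1,k/2)})$ examples. If $\alpha\ne\alpha_k$, its dependence on $1/\epsilon$ is polynomial. For some constant $\epsilon>0$, SQ algorithms and low-degree tests require sample size $d^{k/2-o(1)}$.

Learning needs $\Omega(d)$ examples even without noise [Lon95], so the exponents match for every $\alpha$. To describe the thresholds, let
$$\mathcal E_k=\min_{\deg P\le k}\mathbb E|\operatorname{sign}(z)-P(z)|.$$

**Theorem 1.4 (Critical Ratios; formally Proposition 3.2).** We have $\alpha_k\ge1/(1-\mathcal E_k)$, with equality for $k=1,2$ and for all sufficiently large $k$. In particular,
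$$\alpha_1=\alpha_2=\frac1{2\Pr[|z|>\sqrt{2\ln2}]}=2.0917\ldots,\qquad \frac{k(1+\mu)}2=\frac{\pi/8+o(1)}{\mu^2}\quad(\mu\to0).$$

**Theorem 1.5 (Verification; formally Theorems 4.2 and 5.1).** There is a one-message $\alpha_1$-verification protocol whose verifier uses $O(\sqrt d\,\epsilon^{-2}\log(1/\epsilon))$ examples and outputs a halfspace. Both parties run in time $\operatorname{poly}(d,1/\epsilon)$. For $\epsilon\ge d^{-1/4}$, this sample size is optimal up to the logarithm. For $\alpha<\alpha_1$ and small constant $\epsilon$, every protocol needs $\Omega(d)$ verifier examples.

These results have four limits.

- Lower bounds above $d$ are necessarily computational, and ours hold in the two restricted models named above.
- The ratios are worst-case over $\mathsf{opt}$, and our hard instances have constant $\mathsf{opt}$.
- Our learner for $\alpha<\alpha_1$ is improper.
- We do not prove the formula $\alpha_k=1/(1-\mathcal E_k)$ for the finitely many remaining $k$. Theorem 1.3 does not depend on it.

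**Technical Overview.** Consider a cell defined by a few linear functions of $x$. Inside it, the remaining coordinates are still Gaussian, and the best halfspace is close to a threshold along one unknown direction. If the label is uncorrelated with polynomials of degree at most $k$ in that direction, the majority label is already an $\alpha_k$-approximation on the cell. Otherwise, a spectral estimate from about $d^{k/2}$ examples captures part of the unknown direction, and we split the cell. This can happen only boundedly often.

The resulting tree has size exponential in the inverse accuracy. We therefore run it at constant accuracy, separately on thin slabs. We choose the slabs so that the additive losses sum to a small fraction of $\mathsf{opt}$.

For $k=1$, a single moving direction replaces the tree. We construct a weighted gradient that either points towards the optimum or certifies that the current direction achieves ratio $\alpha_1$. The prover sends the gradients along its trajectory. Computing one takes order $d$ examples, but checking it takes order $\sqrt d$.

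To evaluate $\alpha_k$, we show that the unbiased threshold is the hardest one to approximate by polynomials. The proof stops a Brownian motion so as to write a standard Gaussian as a mixture of Gaussians of prescribed bias.

**Related Work.** Constant-factor learners were given in [ABL17] for origin-centered halfspaces and in [DKS18, DKTZ22] for general ones. Daniely [Dan15] combined localization with polynomial regression. For origin-centered halfspaces on the sphere, he obtained ratio $1+\mu$ with exponent $O(\log^3(1/\mu)/\mu^2)$. A proper scheme for Gaussians appears in [DKKTZ21]. Our use of slabs follows this localization idea.

Growing a subspace from conditional moments is the method of [DIKZ25], which gives bounds of the form $d^{O(k)}$ and $d^{\Omega(k)}$ for robustly learning multi-index models. The exponent $k/2$, and spectral estimators attaining it, appear in [DPLB24, DLB25] for labels that depend on a low-dimensional projection. We adapt both ideas. Our lower bounds use hidden directions [DKS17, DKPZ21] and standard correlation arguments [FGRVX17, BBHLS21].

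Gradients localized to a band control the distance to the optimum [DKTZ20], and [GKSV23] use them as certificates checked on a sample. Lemma 3.4 is a sharp Gaussian inequality of this kind. The constant $1/(2\alpha_1)\approx0.239$ is also the threshold for $\ell_1$ decoding [DMT07].

PAC verification was introduced in [GRSY21]. Mutreja and Shafer [MS23] proved a square-root lower bound in the VC dimension and matched it for unions of intervals. Later protocols cover unions of rectangles [BDF26]. Checking the transcript of a statistical algorithm appears in [MS23, NK26], and our test of a single gradient is the inner-product statistic of [BBBY12, KV18]. We know of no earlier protocol for halfspaces whose verifier sees only $o(d)$ random examples.

## 2 Preliminaries

**Notation and Terminology.** We write $\phi$ and $Q$ for the density and upper tail of $z$, and set
$$a=\sqrt{2\ln2},\qquad \beta=4Q(a)\in(0.478,0.479).$$
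Thus $2\phi(a)=\phi(0)$. A halfspace is a function $\operatorname{sign}(\langle w,x\rangle+b)$ with $\|w\|=1$ and $b\in[-\infty,\infty]$. Let $\operatorname{err}^*(w)$ be the least error of a halfspace with normal $w$. The projection of $x$ onto $w^\perp$ is $x_{\perp w}$.

For a finite partition $\Pi$, let $\operatorname{err}^*(\Pi)$ be the least error of a classifier that is constant on each cell. Refining $\Pi$ cannot increase it. Matrix norms without a subscript are operator norms. Running times count real arithmetic operations.

**Gaussian Facts.** Let $h_j$ be the orthonormal Hermite polynomials, and let $\hat g_j=\mathbb E[g(z)h_j(z)]$. The Hermite tensor $H_j(x)$ satisfies, for unit vectors $v$ and all tensors $A$,
$$\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle v,x\rangle),\qquad \mathbb E\langle H_j(x),A\rangle^2\le\|A\|_F^2.\tag{1}$$
We view it as a $d\times d^{j-1}$ matrix. We also use two standard facts.

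- **(F1)** Halfspaces with equal offsets and normals at angle $\psi$ disagree on Gaussian mass at most $\psi/\pi$.
- **(F2)** A standard Gaussian conditioned on $\langle u,x\rangle>b$, with $\|u\|=1$, has covariance $\preceq I$ and mean $\lambda u$ for some $\lambda\ge b$. Hence conditioning further on an event of probability at least $1/2$ leaves covariance $\preceq2I$ and moves the mean by at most $\sqrt2$.

**Proposition 2.1 (List-Decodable Mean Estimation [CSV17]).** Suppose that among $n\ge d/\zeta$ points in $\mathbb R^d$, a $\zeta$ fraction are independent draws from a distribution with covariance $\preceq2I$, and the rest are arbitrary. A polynomial-time algorithm outputs $O(1/\zeta)$ vectors such that, with probability $1-e^{-\Omega(\zeta n)}$, one is within $O(\sqrt{\log(2/\zeta)/\zeta})$ of that distribution's mean.

## 3 Local Certificates

This section develops our two building blocks: a gradient procedure for degree one and a partitioning procedure for degree $k$. Both rest on the problem in Definition 1.2.

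### 3.1 The One-Dimensional Problem

**Lemma 3.1 (Affine Approximation).** There are an explicit nondecreasing $\Lambda:\mathbb R\to[-1,1]$ and an explicit $M:\mathbb R\to[0,1]$ such that, for every $t$,
$$\mathbb E\big|\operatorname{sign}(z+t)-\beta\Lambda(t)-M(t)z\big|\le1-\beta.$$

**Proposition 3.2 (Critical Ratios).**

- (a) For all $k\ge1$, we have $\alpha_k\ge1/(1-\mathcal E_k)$.
- (b) We have $\alpha_1=\alpha_2=1/\beta$ and $\mathcal E_1=\mathcal E_2=1-\beta$.
- (c) For all sufficiently large $k$, we have $\alpha_k=1/(1-\mathcal E_k)=1+(\tfrac12+o(1))\sqrt{\pi/k}$.

The proofs are in Appendices B and C. We also need to tolerate small correlations.

**Lemma 3.3 (Stability).** For each $k\ge1$ there is $C_k\ge1$ with the following property. If $|g|\le1$ and $|\hat g_j|\le\tau$ for $1\le j\le k$, then $q(g)\le\alpha_ke(g,t)+C_k\tau$ for all $t$.

*Proof.* The functions $h_1,\dots,h_k$ are linearly independent on $[-1,1]$. So there are bounded functions $b_i$ with $\mathbb E[b_ih_j]=\mathbf 1\{i=j\}$ for $1\le i,j\le k$. Put $K=\sum_i\|b_i\|_\infty$. Then
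$$g'=\frac{g-\sum_{i=1}^k\hat g_ib_i}{1+K\tau}$$
lies in $\mathcal G_k$, and $\|g-g'\|_\infty\le2K\tau$. Passing from $g$ to $g'$ changes each of $q$ and $e$ by at most $K\tau$. ∎

### 3.2 Certificates of Degree One

For a unit vector $w$, an angle $\theta\in(0,\pi/2]$ and $b\in\mathbb R$, define
$$t(x)=\frac{\cos\theta\,\langle w,x\rangle+b}{\sin\theta},\qquad Z=y\,M(t(x))\,x_{\perp w},\qquad G(w,\theta,b)=\mathbb EZ.$$
Note that $\mathbb E[ZZ^\top]\preceq I$ and $\|G\|\le\mathbb E|z|<0.8$.

**Lemma 3.4 (Gradient Certificate).** Let $v\perp w$ be a unit vector. Let $f$ be the halfspace with normal $\cos\theta\,w+\sin\theta\,v$ and offset $b$. Then
$$\langle G(w,\theta,b),v\rangle\ge2\beta\operatorname{err}^*(w)-2\operatorname{err}(f).$$

*Proof.* We have $f(x)=\operatorname{sign}(\langle v,x\rangle+t(x))$, and $\langle v,x\rangle$ is independent of $t(x)$. Lemma 3.1 gives
$$1-2\operatorname{err}(f)=\mathbb E[yf]\le1-\beta+\beta\,\mathbb E[y\Lambda(t(x))]+\langle G,v\rangle.$$
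For $U$ uniform on $[-1,1]$, we have $\Lambda(t(x))=\mathbb E_U\operatorname{sign}(\Lambda(t(x))-U)$. Since $\Lambda$ is nondecreasing, this is an average of halfspaces with normal $w$, up to null sets. Hence $\mathbb E[y\Lambda(t(x))]\le1-2\operatorname{err}^*(w)$. ∎

We now follow this gradient while slowly decreasing $\theta$. Given $\epsilon\le1/2$, set
$$\gamma=\epsilon/10,\qquad\eta=\gamma^2/2,\qquad\theta_i=\pi/2-i\gamma^4/8.$$
Let $J$ be the first index with $\theta_J\le2\gamma$. Choose a set $\mathcal B$ of $O(1/\gamma)$ real offsets such that $Q(\mathcal B)$ is a $\gamma/2$-net of $[0,1]$.

A *transcript* consists of one run for each $b\in\mathcal B$ and each $w_0\in\{\pm e_1\}$. A run specifies vectors $g_i\perp w_i$ for $i<J$, which determine
$$w_{i+1}=\frac{w_i+\eta g_i}{\|w_i+\eta g_i\|}.$$
A transcript has $O(\epsilon^{-5})$ steps. It is *valid* if $\|g_i-G(w_i,\theta_i,b)\|\le\gamma$ at every step.

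**Proposition 3.5.** Every valid transcript contains an iterate $w$ with $\operatorname{err}^*(w)\le\alpha_1\mathsf{opt}+\epsilon$.

*Proof.* Suppose not. Take a halfspace with normal $u$, offset $b\in\mathcal B$ and error at most $\mathsf{opt}+\gamma$. Consider the run with this $b$ and with $\measuredangle(w_0,u)\le\pi/2$. We show by induction that $\psi_i:=\measuredangle(w_i,u)\le\theta_i$.

Let $i<J$. Since $\|g_i\|\le1$, one step rotates the iterate by at most $\eta$. So if $\psi_i\le\theta_i-\gamma$, then $\psi_{i+1}\le\theta_{i+1}$.

Otherwise $\psi_i>\gamma$. Write $u=\cos\psi_i\,w_i+\sin\psi_i\,v$ with $v\perp w_i$. Replacing $\psi_i$ by $\theta_i$ in this expression gives a halfspace of error at most $\mathsf{opt}+2\gamma$, by (F1). Lemma 3.4 and our supposition then give
$$\langle g_i,v\rangle\ge2\beta\epsilon-5\gamma\ge\gamma.$$
Since $\|w_i+\eta g_i\|\in[1,1+\eta^2/2]$ and $\sin\psi_i\ge\gamma/2$,
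$$\cos\psi_{i+1}\ge\cos\psi_i+\eta\gamma\sin\psi_i-\eta^2/2\ge\cos\psi_i+\gamma^4/8.$$
Thus $\psi_{i+1}\le\psi_i-\gamma^4/8\le\theta_{i+1}$, which completes the induction.

Finally $\psi_J\le2\gamma$, so (F1) gives $\operatorname{err}^*(w_J)\le\mathsf{opt}+3\gamma$. This is a contradiction. ∎

**Corollary 3.6.** With probability $0.99$, a halfspace of error at most $\alpha_1\mathsf{opt}+\epsilon$ can be found using $d\operatorname{poly}(1/\epsilon)$ examples and time.

*Proof.* Let each $g_i$ be the mean of $Z$ over $n$ fresh examples. Its expected squared error is at most $d/n$. For $n=O(d/\epsilon^7)$, Markov's inequality and a union bound make every error at most $\gamma/2$.

Then minimize empirical error over the halfspaces whose normal is an iterate. They form $O(\epsilon^{-5})$ one-dimensional threshold classes, so $O(\epsilon^{-2}\log(1/\epsilon))$ examples estimate all their errors to within $\epsilon$. Rescale $\epsilon$. ∎

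### 3.3 Certificates of Degree $k$

**Proposition 3.7 (Partitioning).** Fix $k\ge1$ and $\gamma\in(0,1)$. Using $\tilde O_{k,\gamma}(d^{\max(1,k/2)})\operatorname{poly}(1/\delta)$ examples and polynomial time, one can construct a partition $\Pi$ with $O_{k,\gamma}(1)$ cells such that, with probability $1-\delta$,
$$\operatorname{err}^*(\Pi)\le\alpha_k\mathsf{opt}+\gamma.$$

*Proof.* It suffices to obtain additive error $8\gamma$. Set
$$\tau=\gamma/C_k,\qquad r=\lceil8k/\tau^2\rceil,\qquad D=\lceil4/(\gamma^4\tau^2)\rceil.$$
Fix a rounding map $R$, constant on each of finitely many intervals of positive length that partition $\mathbb R$, such that $\mathbb E|z-R(z)|\le\gamma^2/(rD)$.

We build a tree of depth $D$. Each node has a subspace $W$ and a cell determined by the projection of $x$ onto $W$. The root has $W=\{0\}$. Conditioned on the cell, the projection $x_\perp$ onto $W^\perp$ is standard Gaussian. At each internal node, do the following.

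1. Let $T_j=\mathbb E[yH_j(x_\perp)\mid\text{cell}]$ and $S=\sum_{j=1}^kT_jT_j^\top$. Use Lemma A.1 on fresh examples from the cell to find a symmetric $\hat S$ with $\|\hat S-S\|\le\tau^2/16$.
2. Take the top $r$ orthonormal eigenvectors $v_l\in W^\perp$ of $\hat S$, or a basis of $W^\perp$ if its dimension is smaller. Let $V$ be their span.
3. Split the cell according to the values $R(\langle v_l,x\rangle)$. Give each child the subspace $W\oplus V$.

There are $O_{k,\gamma}(1)$ cells, each of mass $\Omega_{k,\gamma}(1)$. This gives the resource bounds. Assume from now on that every estimate succeeds.

By (1), $\|T_j\|_F\le1$, so $\operatorname{tr}S\le k$. Every unit vector $v'\perp W\oplus V$ therefore satisfies
$$\|T_j^\top v'\|^2\le v'^\top Sv'\le\lambda_{r+1}(S)+\tau^2/8\le\tau^2/4.\tag{2}$$

Fix a halfspace $f=\operatorname{sign}(\langle u,x\rangle+b)$. At a node, let $u_\perp$ be the projection of $u$ onto $W^\perp$. Call the node *active* if $\|u_\perp\|>\gamma^2$ and $v=u_\perp/\|u_\perp\|$ satisfies $|\langle T_j,v^{\otimes j}\rangle|>\tau$ for some $1\le j\le k$. At an active node, (2) gives
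$$\tau<\|T_j^\top v\|\le\|\operatorname{proj}_Vv\|+\tau/2.$$
Hence $\|\operatorname{proj}_Vu\|>\gamma^2\tau/2$. The spaces $V$ along a path are orthogonal, so every root-to-leaf path has an inactive internal node. The first inactive nodes form a partition $\Pi'$, which the leaf partition $\Pi$ refines.

Define $f'$ on each cell of $\Pi'$ by rounding the coordinates of $x$ in $W$ inside the expression $\langle u,x\rangle+b$. If $\|u_\perp\|\le\gamma^2$, also drop the term $\langle u_\perp,x\rangle$.

At most $rD$ coordinates are rounded, and each is standard Gaussian given the node that selected it. So the expression changes by at most $2\gamma^2$ in expected absolute value. By Markov's inequality,
$$\Pr[f\ne f']\le\Pr[|\langle u,x\rangle+b|\le\gamma]+2\gamma\le3\gamma.$$

On each cell of $\Pi'$, either $f'$ is constant, or it is a threshold in $z=\langle v,x\rangle$ and Lemma 3.3 applies to $g(z)=\mathbb E[y\mid z,\text{cell}]$. In both cases, the best constant has conditional error at most $\alpha_k$ times that of $f'$, plus $\gamma$. Summing over cells and using $\alpha_k<2.1$,
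$$\operatorname{err}^*(\Pi)\le\alpha_k(\operatorname{err}(f)+3\gamma)+\gamma\le\alpha_k\operatorname{err}(f)+8\gamma.\qquad∎$$

## 4 Learners and Verifiers for Halfspaces

We now combine these procedures into our main algorithms.

**Theorem 4.1 (Learner).** Fix $k\ge1$ and $\alpha>\alpha_k$. There is an $\alpha$-learner that uses $\tilde O(d^{\max(1,k/2)})\operatorname{poly}(1/\epsilon)$ examples and time $\operatorname{poly}(d^k,1/\epsilon)$. For $\alpha=\alpha_k$, the same bounds in $d$ hold for each fixed $\epsilon$.

*Proof.* The last statement follows from Proposition 3.7 by labeling each cell with its empirical majority. For the first, let $\mu=\min(1,\alpha-\alpha_k)$, and let $\gamma>0$ be a small constant depending on $\mu$. We obtain error $\alpha\cdot\mathsf{opt}+O(\epsilon)$ as follows.

1. Find a halfspace $f_0$ using Corollary 3.6, and put its normal in a list $\mathcal L$.
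2. Draw $O_\mu(d/\epsilon)$ examples. Apply Proposition 2.1 with $\zeta=\mu/8$ to the points of each label. Add the directions of the outputs to $\mathcal L$, choosing any direction for a zero output.
3. For each $w\in\mathcal L$, cut space into $\lceil1/\epsilon\rceil$ slabs of equal mass according to $\langle w,x\rangle$. In each slab, apply Proposition 3.7 to $(x_{\perp w},y)$ with accuracy $\gamma$. Call the combined partition $\Pi_w$.
4. On fresh examples, minimize empirical error over all classifiers that are constant on the cells of some $\Pi_w$.

There are $O_\alpha(1/\epsilon)$ cells in total. We can thus take $\delta=\Omega_\alpha(\epsilon)$ in step 3 and use $O_\alpha(\epsilon^{-3})$ examples in step 4. With suitable constants, all steps succeed together with probability at least $2/3$. It remains to find $w\in\mathcal L$ with $\operatorname{err}^*(\Pi_w)\le\alpha\cdot\mathsf{opt}+O(\epsilon)$.

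Fix $f=\operatorname{sign}(\langle u,x\rangle-b)$ with error $\xi\le\mathsf{opt}+\epsilon$. By symmetry between the labels, assume $b\ge0$. Put $H=\{f=1\}$ and $p=\Pr[H]$.

**The loss for a fixed direction.** Let $\theta=\measuredangle(w,u)$. Since $w$ and $-w$ give the same slabs, we may assume $\theta\le\pi/2$. Given $s=\langle w,x\rangle$, the less likely value of $f$ has probability
$$\omega(s)=Q(|t|),\qquad t=\frac{s\cos\theta-b}{\sin\theta}.$$
If $\theta=0$, then $\omega=0$.

In each slab, freeze $s$ in the formula for $f$ at a point where $\min(\gamma,\omega(s))$ is at most its average over that slab. For fixed $x_{\perp w}$, the function $f$ is constant on all slabs but one. So freezing changes $f$ on mass at most $\epsilon$.

In each slab, the frozen function is a halfspace in $x_{\perp w}$. Proposition 3.7 competes with it up to the factor $\alpha_k$ and an additive $\gamma$. A constant competes with it up to an additive $\omega$. Therefore
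$$\operatorname{err}^*(\Pi_w)\le\alpha_k(\xi+\epsilon)+\mathbb E\min(\gamma,\omega(s)).\tag{3}$$

We claim that, for an absolute constant $C$,
$$\mathbb E\min(\gamma,\omega)\le C\sqrt\gamma\;e^{b^2\sin^2\theta}\;\mathbb E\omega.\tag{4}$$
Indeed, $\min(\gamma,\omega)\le\sqrt\gamma\,e^{-t^2/4}$, and $\omega\ge c\,e^{-t^2}$ for an absolute $c>0$. Here $t\sim N(m,\sigma^2)$ with $m=-b/\sin\theta$ and $\sigma=\cot\theta$. Gaussian integration gives
$$\frac{\mathbb Ee^{-t^2/4}}{\mathbb Ee^{-t^2}}\le2\exp\Big(\frac{3m^2}{(1+2\sigma^2)(4+2\sigma^2)}\Big)\le2\exp\Big(\frac{m^2}{(1+\sigma^2)^2}\Big)=2e^{b^2\sin^2\theta}.$$

**Finding a suitable direction.** If $p\le\mu\xi+\epsilon$ or $\Pr[H,\,y=1]<p/2$, the constant $-1$ has error at most $(1+\mu)\xi+\epsilon$, and every partition suffices. Assume neither holds. Let $\Delta=\Pr[f_0\ne f]$, so that $\Delta\le4\xi+\epsilon$.

*Case $\Delta\le p/2$.* Let $w$ be the normal of $f_0$. Since $f_0$ is a function of $s$, we have $\mathbb E\omega\le\Delta$. The intersection of $H$ and $\{f_0=1\}$ has at least half the mass of each. By (F2), its mean is within $\sqrt2$ of both $\lambda u$ and the line through $w$, where $\lambda\ge b$. Hence $b\sin\theta\le2\sqrt2$.

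*Case $\Delta>p/2$.* Every $w$ satisfies $\mathbb E\omega\le p\le8\xi+2\epsilon$. We also have
$$\epsilon/2\le\Pr[y=1]\le p+\xi\le2p/\mu.$$
So a positive example lies in $H$ with probability at least $\mu/4$. By (F2), such examples have covariance $\preceq2I$ and mean within $\sqrt2$ of $\lambda u$. Step 2 therefore finds a vector within $O_\mu(1)$ of $\lambda u$. Its direction satisfies $b\sin\theta=O_\mu(1)$.

In both cases, the right side of (4) is at most $\mu(\xi+\epsilon)$ once $\gamma$ is small enough in terms of $\mu$. Now (3) completes the proof. ∎

**Theorem 4.2 (Verifier).** For $\epsilon\le1/2$, there is a one-message $\alpha_1$-verification protocol that outputs a halfspace. The verifier uses $O(\sqrt d\,\epsilon^{-2}\log(1/\epsilon))$ examples and the prover uses $d\operatorname{poly}(1/\epsilon)$. Both run in time $\operatorname{poly}(d,1/\epsilon)$.

*Proof.* We use the notation of Section 3.2 and rescale $\epsilon$ at the end.

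1. The prover sends the transcript constructed in Corollary 3.6.
2. The verifier recomputes the iterates and checks that $g_i\perp w_i$.
3. For each claimed gradient $g$, it computes $X=\langle\bar Z-g,\bar Z'-g\rangle$. Here $\bar Z$ and $\bar Z'$ are means over two independent batches of size $n=C\sqrt d/\gamma^2$. It repeats this $O(\log(1/\epsilon))$ times and rejects if the median exceeds $\gamma^2/2$. The same batches serve for all claims.
4. If no check fails, it selects a halfspace on fresh examples as in Corollary 3.6.

The message is independent of the verifier's examples, so we may treat it as fixed. For a claim with error $\Delta=\|g-G\|$, the bound $\operatorname{Cov}(Z)\preceq I$ gives
$$\mathbb EX=\Delta^2,\qquad\operatorname{Var}X\le2\Delta^2/n+d/n^2.$$
For large $C$, Chebyshev's inequality shows that one repetition separates $\Delta\le\gamma/2$ from $\Delta>\gamma$ with probability $0.9$. By a union bound, the medians do so for all claims with probability $0.99$.

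**Soundness.** On this event, every invalid transcript is rejected. For a valid transcript, Proposition 3.5 shows that step 4 returns error $\alpha_1\mathsf{opt}+O(\epsilon)$ with probability $0.99$.

**Completeness.** With probability $0.99$, all the honest claims have error at most $\gamma/2$. The verifier then accepts with probability $0.99$, and the same error bound applies. ∎

## 5 Lower Bounds

For $g:\mathbb R\to[-1,1]$ with $q(g)>0$, consider the following testing problem. Under $D_0$, the label is independent of $x$ and has mean $\mathbb Eg$. Under $D_v$, we have $\mathbb E[y\mid x]=g(\langle v,x\rangle)$, where $v$ is a uniformly random unit vector. Every hypothesis has error at least $q(g)$ under $D_0$, while $\mathsf{opt}\le e(g,t)$ under $D_v$.

Suppose that
$$q(g)\ge\alpha\,e(g,t)+2\epsilon.\tag{5}$$
Then an $\alpha$-verification protocol gives a test with constant advantage. Run the verifier on the input examples, and simulate the honest prover on examples generated from $D_0$. Answer "$D_0$" exactly when the verifier outputs a hypothesis whose error, estimated on $O(\epsilon^{-2})$ further examples, exceeds $q(g)-\epsilon/2$. Completeness gives correctness under $D_0$, and soundness gives it under $D_v$. The test is efficient if both parties are. A learner is the special case with no prover.

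The oracle $\mathrm{VSTAT}(n)$ answers a $[0,1]$-valued query of mean $m$ to within $\max\{1/n,\sqrt{m(1-m)/n}\}$. It is the SQ counterpart of $n$ examples [FGRVX17]. For the low-degree model, let $L$ be the likelihood ratio of $n$ examples in the testing problem. Let $L^{\le\ell}$ be its projection in $L^2(D_0^{\otimes n})$ onto sums of functions of at most $\ell$ examples [BBHLS21].

**Theorem 5.1 (Lower Bounds).** Let $k\ge1$ and $1\le\alpha<\alpha_{k-1}$. There are $g$, $t$ and $\epsilon>0$ satisfying (5) such that the following hold for each fixed $c\in(0,k/2)$ and $n=\lfloor d^{k/2-c}\rfloor$.

- (a) Every $\alpha$-learner using $\mathrm{VSTAT}(n)$ makes $\exp(d^{\Omega(1)})$ queries.
- (b) We have $\|L^{\le\ell}\|^2=1+o(1)$ for $\ell\le d^{c/k}$.

Moreover, for large $d$ and without computational restrictions:

- (c) For $\alpha<\alpha_1$ and small constant $\epsilon$, every $\alpha$-verifier needs $\Omega(d)$ examples.
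- (d) For $d^{-1/4}\le\epsilon\le1/4$, every $\alpha_1$-verifier needs $\Omega(\sqrt d/\epsilon^2)$ examples.

*Proof.* By the definition of $\alpha_{k-1}$, some $g\in\mathcal G_{k-1}$ satisfies (5) for some $t$ and $\epsilon>0$. Let $L_v=dD_v/dD_0$ and $\rho=\langle v,v'\rangle$. Hermite expansion and Parseval's identity give
$$\chi(\rho):=\mathbb E_{D_0}[(L_v-1)(L_{v'}-1)]=\frac{\sum_{j\ge1}\hat g_j^2\rho^j}{1-\hat g_0^2},\qquad|\chi(\rho)|\le|\rho|^k.$$
For independent uniform $v,v'$, the variable $\rho$ is symmetric and its even moments are at most those of $N(0,1/d)$. Hence $\Pr[|\rho|>\tau]\le2e^{-d\tau^2/2}$ and $\mathbb E|\rho|^j\le(j/d)^{j/2}$.

(a) Fix a query with mean $m$ under $D_0$. Its variance is at most $m(1-m)$. Let $A$ be the set of $v$ for which its mean under $D_v$ exceeds $m+\sqrt{m(1-m)/n}$, and let $s=\Pr[v\in A]$. Put $\tau=(2n)^{-1/k}$. By Cauchy–Schwarz,
$$\frac{s^2}n\le\big\|\mathbb E_v[\mathbf 1_A(v)(L_v-1)]\big\|^2\le s^2\tau^k+2e^{-d\tau^2/2}.$$
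Thus $s\le\exp(-d^{\Omega(1)})$. The same holds for downward deviations.

Fix the learner's coins and answer every query with its mean under $D_0$. Count the error of its output as one more query. Unless it makes $\exp(d^{\Omega(1)})$ queries, all these answers are valid for a $1-o(1)$ fraction of $v$. For those $v$, its error is at least $q(g)-o(1)>\alpha\cdot\mathsf{opt}+\epsilon$.

(b) We have
$$\|L^{\le\ell}\|^2-1=\sum_{j=1}^\ell\binom nj\mathbb E\chi(\rho)^j\le\sum_{j\ge1}\big(n(k\ell/d)^{k/2}\big)^j=o(1).$$

(c) Take $k=2$. For any sample size $n<d/2$,
$$\|L\|^2=\mathbb E(1+\chi(\rho))^n\le\mathbb Ee^{n\rho^2}\le(1-2n/d)^{-1/2}.$$
Constant advantage therefore requires $n=\Omega(d)$.

(d) The odd function $g_*(z)=\operatorname{sign}(z)\operatorname{sign}(a-|z|)$ satisfies
$$\mathbb E[zg_*]=2\phi(0)-4\phi(a)=0,\qquad e(g_*,0)=\beta/2.\tag{6}$$
So $g=(1-4\epsilon)g_*+4\epsilon\operatorname{sign}$ satisfies (5) with $\alpha=\alpha_1$ and $t=0$. It has $|\hat g_1|\le4\epsilon$ and $\chi(\rho)\le\hat g_1^2\rho+\rho^2$. For $n<d/4$, Cauchy–Schwarz gives
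$$\|L\|^2\le e^{256n^2\epsilon^4/d}\,(1-4n/d)^{-1/4}.$$
Constant advantage requires $n=\Omega(\min(d,\sqrt d/\epsilon^2))$. The $O(\epsilon^{-2})$ extra examples used by the test are negligible in comparison. ∎

## A Technical Lemma

**Lemma A.1 (Spectral Estimator).** Let $T_j=\mathbb E[yH_j(x)]$ and $S=\sum_{j=1}^kT_jT_j^\top$. From $\tilde O_k(d^{\max(1,k/2)})\operatorname{poly}(1/\tau,1/\delta)$ examples, one can compute in polynomial time a symmetric $\hat S$ such that $\|\hat S-S\|\le\tau$ with probability $1-\delta$.

*Proof.* Fix $j\le k$ and write $T=T_j$. Let $\hat T$ and $\hat T'$ be empirical means of $yH_j(x)$ over independent samples of size $n\ge d+2$.

We use the following inequality from [Tro16]. For independent centered $d_1\times d_2$ matrices $X_i$,
$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le C\log^2(d_1+d_2)\Big(\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|+\Big\|\sum_i\mathbb EX_i^\top X_i\Big\|+\mathbb E\max_i\|X_i\|^2\Big).$$

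Let $B$ be a fixed matrix with $d^{j-1}$ columns and at most $d^k$ rows, and put $Y=yH_j(x)B^\top$. By (1),
$$\mathbb EYY^\top\preceq\|B\|_F^2\,I,\qquad\mathbb EY^\top Y\preceq d\|B\|^2I,\qquad\mathbb E\|Y\|_F^2\le d\|B\|_F^2.$$
Up to the sign $y$, the entries of $Y$ are polynomials of degree $j$ in $x$. Gaussian hypercontractivity at moment $2\log n$ gives $\mathbb E\max_{i\le n}\|Y_i\|_F^2\le O(\log n)^j\,d\|B\|_F^2$. Since $n\ge d$, we get
$$\mathbb E\|(\hat T-T)B^\top\|^2\le\frac Kn\big(\|B\|_F^2+d\|B\|^2\big),\qquad K=O_k(\log^{k+2}n).\tag{7}$$

Taking $B=I$ gives $\mathbb E\|\hat T'\|^2\le2+2K(d^{j-1}+d)/n$. Also $\mathbb E\|\hat T'\|_F^2\le1+d^j/n$. Now write
$$\hat T\hat T'^\top-TT^\top=(\hat T-T)\hat T'^\top+T(\hat T'-T)^\top.$$
Apply (7) conditionally with $B=\hat T'$, and then with $B=T$. This gives
$$\mathbb E\|\hat T\hat T'^\top-TT^\top\|^2=O\big(K^2(d/n+d^j/n^2)\big).$$
Sum the estimators over $j$, symmetrize, and apply Markov's inequality. ∎

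## B Proof of Lemma 3.1

Define $\Lambda$ and $M$ by
$$\ell_t(z)=\beta\Lambda(t)+M(t)z=\begin{cases}\dfrac{z+t}{a\sqrt{1+t^2}},&|t|\le2/3,\\[2ex]\beta\operatorname{sign}(t)+\dfrac{(1-\beta)z}{|t|},&|t|>2/3.\end{cases}$$
Then $0\le M\le1$. Since $2/\sqrt{13}<0.555<a\beta$, the function $\Lambda$ is nondecreasing with values in $[-1,1]$. By symmetry, assume $t\ge0$.

**Small offsets.** Let $t\le2/3$. Put $F(w)=\big|1-|w|/a\big|$ and $u=t/\sqrt{1+t^2}$, so that $u^2\le4/13$. By Mehler's formula, the approximation error is
$$\mathbb EF\big(u+\sqrt{1-u^2}\,z\big)=\sum_{j\text{ even}}u^j\hat F_jh_j(1).$$
Using $2\phi(a)=\phi(0)$, direct integration gives $\hat F_0=1-\beta$.

In the sense of distributions, $F''=\frac2a(\delta_a+\delta_{-a}-\delta_0)$. Integrating by parts twice, for even $j\ge2$ we get
$$\hat F_jh_j(1)=\frac{2\phi(0)}a\,c_j,\qquad c_j=\frac{h_j(1)\,\big(h_{j-2}(a)-h_{j-2}(0)\big)}{\sqrt{j(j-1)}}.$$
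The first coefficients are
$$c_2=0,\qquad c_4=-a^2/12<-0.11,\qquad c_6=(a^4-6a^2)/45<0.$$
Cramér's inequality $|h_j(x)|\le1.09\,e^{x^2/4}$ gives, for $j\ge8$,
$$|c_j|\le1.09^2e^{1/4}(\sqrt2+1)/\sqrt{56}<1/2.$$
The sum of $u^jc_j$ over even $j\ge8$ is thus at most $u^8/(2(1-u^2))\le0.07u^4$. The term $j=4$ outweighs it, so the error is at most $1-\beta$.

**Large offsets.** Let $t>2/3$. Put
$$f=\operatorname{sign}(z+t),\qquad\kappa=\frac{1+\beta}{1-\beta},\qquad\Psi(s)=\mathbb E(z-s)_+=\phi(s)-sQ(s).$$
Pointwise, $|f-\ell_t|\le1-f\ell_t+2(|\ell_t|-1)_+$. Moreover,
$$\mathbb E[f\ell_t]=\beta(1-2Q(t))+2M(t)\phi(t),\qquad\mathbb E(|\ell_t|-1)_+=M(t)\big(\Psi(t)+\Psi(\kappa t)\big).$$
Therefore
$$\mathbb E|f-\ell_t|\le1-\beta-2(1-2\beta)Q(t)+2(1-\beta)\Psi(\kappa t)/t.$$
Since $(1-2\beta)/(1-\beta)>0.08$, it suffices to show that $\Psi(\kappa t)/(tQ(t))\le0.08$.

This ratio decreases in $t$. Indeed, $\phi(\kappa t)/\phi(t)$ decreases, and the functions
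$$\frac{\Psi(s)}{\phi(s)}=\int_0^\infty re^{-sr-r^2/2}\,dr,\qquad\frac{tQ(t)}{\phi(t)}=\int_0^\infty e^{-r-r^2/(2t^2)}\,dr$$
are respectively decreasing and increasing. At $t=2/3$, we have $\Psi(\kappa t)<\Psi(1.88)<0.012$ and $tQ(t)>1/6$. The ratio there is below $0.072$. ∎

## C Proof of Proposition 3.2

(a) By $L^1$–$L^\infty$ duality, some $g$ with $|g|\le1$ is orthogonal to all polynomials of degree at most $k$ and has $\mathbb E[g\operatorname{sign}]=\mathcal E_k$. It has $q(g)=1/2$ and $e(g,0)=(1-\mathcal E_k)/2$.

(b) For $g\in\mathcal G_1$, Lemma 3.1 gives $1-2e(g,t)\le1-\beta+\beta|\mathbb Eg|$. This says $\beta q(g)\le e(g,t)$. The same lemma gives $\mathcal E_1\le1-\beta$. Conversely, by (6), the odd function $g_*$ is orthogonal to all quadratics and has correlation $1-\beta$ with $\operatorname{sign}$. So $\mathcal E_2\ge1-\beta$ and $\alpha_2\ge1/\beta$.

(c) We use three known results.

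1. Ganzburg's limit theorem [Gan08], applied to the sign function, states that $2\sqrt k\,\inf_{\deg P\le k}\int|\operatorname{sign}(x)-P(x)|e^{-x^2}dx$ tends to the $L^1(\mathbb R)$ distance from $\operatorname{sign}$ to the entire functions of exponential type $1$. That distance is $\pi$ [Vaa85]. Hence $\mathcal E_k=(\frac12+o(1))\sqrt{\pi/k}$. The order of $\mathcal E_k$ was obtained this way in [DKPZ21].
2. Let $\lambda_m(t)=\min\{\mathbb EP(z)^2:\deg P\le m,\ P(t)=1\}$. If a probability measure shares its first $2m$ moments with $N(0,1)$, their masses on a half-line ending at $t$ differ by at most $\lambda_m(t)$. This is the Chebyshev–Markov–Stieltjes inequality [Akh65].
3. There are absolute constants $c,C>0$ with $\lambda_m(t)\le Cm^{-1/2}e^{-t^2/2}$ for $|t|\le c\sqrt m$ [LL01]. For larger $|t|$, the choice $P(z)=z/t$ gives $\lambda_m(t)=O(1/m)$.

We first show that, for every $k$ and $t$,
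$$\min_{\deg P\le k}\mathbb E|\operatorname{sign}(z+t)-P(z)|\le\mathcal E_k.\tag{8}$$
Let $P$ attain $\mathcal E_k$. Run a standard Brownian motion until the first time $\tau$ at which $|B_\tau|=|t|\sqrt{1-\tau}$. Almost surely $\tau<1$.

Given the path up to $\tau$, the variable $B_1$ has the law of $\sigma(z+t)$ for a suitable $\sigma=\pm\sqrt{1-\tau}$. Thus
$$\mathcal E_k=\mathbb E|\operatorname{sign}(B_1)-P(B_1)|=\mathbb E_\sigma\mathbb E_z\big|\operatorname{sign}(z+t)-\operatorname{sign}(\sigma)P(\sigma(z+t))\big|.$$
Each inner expectation is at least the left side of (8). This proves (8).

Now fix $g\in\mathcal G_k$ and $t$, and assume $q=q(g)>0$. Replacing $(g(z),t)$ by $(-g(-z),-t)$ if necessary, assume $\mathbb Eg=2q-1$. Let $H=\{z+t>0\}$ and $p=\Pr[H]$. Then $q-e(g,t)=\mathbb E[g\mathbf 1_H]$, so we must show that $\mathbb E[g\mathbf 1_H]\le q\mathcal E_k$.

*Case $p\ge\mathcal E_k$.* The function $g-\mathbb Eg$ is bounded by $2(1-q)$ and is orthogonal to polynomials of degree at most $k$. By (8),
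$$\mathbb E[g\mathbf 1_H]\le(1-q)\mathcal E_k-(1-2q)p\le q\mathcal E_k.$$

*Case $p<\mathcal E_k$.* The probability measure $\nu$ with density $(1+g)\phi/(2q)$ shares its first $k$ moments with $N(0,1)$. With $m=\lfloor k/2\rfloor$, item 2 gives
$$\mathbb E[g\mathbf 1_H]=2q\,\nu(H)-p\le2q(\nu(H)-p)\le2q\,\lambda_m(-t).$$
Here $-t>Q^{-1}(\mathcal E_k)$, which tends to infinity with $k$. By item 3, $\lambda_m(-t)=o(k^{-1/2})$ uniformly over such $t$. By item 1, this is at most $\mathcal E_k/2$ for all sufficiently large $k$.

Hence $\alpha_k\le1/(1-\mathcal E_k)$ for large $k$. Together with (a) and item 1, this proves (c). ∎
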